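# Estimating survival-incorporated quantiles with arbitrarily many visits: estimated propensity scores and a sharp limit on the number of covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

When participants can die before their outcome is measured, a treatment regimen can be summarized by a quantile of the outcome with death ranked lowest. For a point treatment and a logistic propensity score of fixed dimension, Xiang et al. (2024) proved that the inverse probability weighted estimator of this quantile is asymptotically normal, and that estimating the propensity score does not increase its variance. We obtain both conclusions for time-varying treatments with any number of visits, however large relative to the sample size $N$. Each visit has its own logistic model with $p$ covariates. The true weights are bounded, the coefficients at different visits are unrelated, and there is no outcome model. We construct a root-$N$ asymptotically normal estimator, with variance at most that given by the formula of Xiang et al., whenever

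$$p\le \exp\{(1-\varepsilon)\sqrt{\log N\log\log N}\}.$$

The constant in the exponent is sharp: with $1+\varepsilon$ in place of $1-\varepsilon$, no estimator is uniformly root-$N$ consistent. We also show that maximum likelihood weights can fail with a single covariate once the number of visits is of larger order than $\sqrt N$.

## 1 Introduction

### 1.1 Background

In studies of older or seriously ill people, some participants die before the final assessment and have no clinical outcome. One remedy is to rank death below every clinical value and report quantiles of the resulting composite outcome. Xiang et al. (2024) estimate these survival-incorporated quantiles by inverse probability of treatment weighting (IPTW).

Their main result, Theorem 4, concerns a point treatment and a correctly specified logistic model of fixed dimension. The true propensity score gives the asymptotic variance $\tilde V/f(q)^2$, where $f(q)$ is the counterfactual density at the quantile. The fitted score gives $V/f(q)^2$, with $V\le\tilde V$. This parallels the result of Robins et al. (1994) for means. Xiang et al. remark that the time-varying case is similar.

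Other work relaxes this setting in several ways. Efficient, doubly robust and higher-order quantile estimators exist for a point treatment (Firpo, 2007; Kallus et al., 2024; Zhang et al., 2026), and doubly robust ones for a fixed number of visits (Cheng et al., 2024). For means under a point treatment, bias correction preserves the variance reduction with nearly $N^{2/3}$ covariates (Su et al., 2023; Lin et al., 2024). In continuous time, Rytgaard et al. (2022) rely on nuisance estimators that converge fast enough. Satten et al. (2001) allow time-varying coefficients in a censoring hazard that is linear in a fixed number of covariates.

To our knowledge, none of these results covers an unrestricted number of unrelated logistic models. In that setting most visits may contain no treatment change at all, so the individual models cannot be fitted consistently.

### 1.2 Motivating question

In their analysis of statin use, Xiang et al. fit a separate logistic model for staying on the initial treatment at each of two follow-up visits. Prescription records can provide thousands of such visits. Does the conclusion of their theorem survive, and for how many covariates?

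This article shows that the number of visits can be arbitrary. The price is a limit of $\exp\{(1+o(1))\sqrt{\log N\log\log N}\}$ on the number of covariates. This exceeds every power of $\log N$ and is below every positive power of $N$. In particular, the polynomial dimensions known for a point treatment cannot be extended to all numbers of visits.

Section 2 gives the setting and assumptions, Section 3 the estimator, and Section 4 the theorems. Section 5 discusses their limits. All proofs are in Appendix A.

## 2 Setting, definition, and assumptions

### 2.1 Setting and notation

We observe $N$ independent and identically distributed participants at visits $k=0,\dots,K$ and at a final assessment $K+1$. Let $D_k$ indicate death before visit $k$. A living participant has covariates $L_k$ and then receives a binary treatment $A_k$. Bars denote histories. The composite outcome $\tilde Y$ is the clinical outcome for survivors and $-\infty$ otherwise.

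Fix a regimen $\bar a=(a_0,\dots,a_K)$. A *follower* at visit $k$ is alive and has received $a_0,\dots,a_{k-1}$. A follower *deviates* if $A_k\ne a_k$. Let $R=1$ for participants who never deviate, including those who die on the regimen, and $R=0$ otherwise. Stars denote potential variables under $\bar a$, and

$$Z=(\bar D^*_{K+1},\bar L^*_K,\tilde Y^*)$$

is the potential path.

### 2.2 Definition of the survival-incorporated quantile

Let $F$ be the distribution function of $\tilde Y^*$ and fix $\tau\in(0,1)$. The target is $q=\inf\{y:F(y)\ge\tau\}$. Write

$$\xi_y(Z)=1\{\tilde Y^*\le y\}-\tau,\qquad \Psi(y)=E\,\xi_y=F(y)-\tau .$$

### 2.3 Assumptions

Fix a known constant $B\ge4/\{\tau(1-\tau)\}$ and a known positive nondecreasing function $\omega$ on $(0,\infty)$ with $\omega(0+)=0$. Let $X_k$ be a known function of $\bar L_k$ with values in a known compact set $\mathcal X\subset\mathbb R^p$.

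**Assumption 1 (Consistency and no unmeasured confounding).** A follower's observed history equals the potential history, and $Z$ is observed when $R=1$. Among followers at visit $k$, $A_k$ is independent of $Z$ given $\bar L_k$.

**Assumption 2 (Propensity score models).** Among followers at visit $k$,

$$\operatorname{logit}P(A_k\ne a_k\mid \bar L_k)=\alpha_k+\theta_k^\top X_k .$$

**Assumption 3 (Positivity).** For every $k$, $\sup_{x\in\mathcal X}|\theta_k^\top x|\le B$. In addition, $\sum_{k=0}^K e^{\alpha_k}\le B$.

**Assumption 4 (Density).** We have $|q|\le B$. On $[q-1/B,q+1/B]$, $F$ has a density $f$ with $1/B\le f\le B$ and $|f(y)-f(q)|\le\omega(|y-q|)$ for $y\ne q$.

Given the bound on the slopes, the second part of Assumption 3 amounts to bounded true weights. For a fixed law and a point treatment, these assumptions hold for some $B$ and $\omega$ under the conditions used by Xiang et al., whose proof takes $f$ to be continuous at $q$. We assume no Markov property, no covariate density and no outcome regression model.

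The quantities $K$, $p$, $\mathcal X$ and the law may all change with $N$. Limits are taken along arbitrary such sequences, so they hold uniformly over the model. Throughout,

$$\gamma=\sqrt{\log N\,\log\log N}.$$

## 3 Estimation of survival-incorporated quantiles with many visits

The estimator first builds approximate weights that are linear in each visit's deviation indicators, so that noise averages out across visits. It then uses the outcomes to cancel the bias of that approximation.

### 3.1 Deviation times and sample splitting

Give a participant who deviates at visit $k$ the time $T=k+U$, with $U$ independent and uniform on $(0,1)$. Put $T=\infty$ if $R=1$, and $R(t)=1\{T\ge t\}$.

For $k\le t<k+1$, a *history function at $t$* is a function of $(\bar D_k^*,\bar L_k^*)$. Its value is observed when $R(t)=1$. We identify a function $g$ on $\mathcal X$ with the history function $(1-D_k^*)g(X_k^*)$. Define

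$$o_k=(1-D_k^*)e^{\alpha_k+\theta_k^\top X_k^*},\qquad \chi_t=\frac1{1+(k+1-t)o_k},\qquad \mu_t=o_k\chi_t,\qquad W_t=\exp\int_0^t\mu_u\,du .$$

With $\lambda_k=o_k/(1+o_k)$, Assumptions 1 and 2 show that the hazard of $T$ given $Z$ is $\lambda_k/\{1-(t-k)\lambda_k\}=\mu_t$. Hence $P(T\ge t\mid Z)=1/W_t$, and $RW_{K+1}$ is the true IPTW weight. For $\ell_t=e^{\alpha_k+B}$,

$$\mu_t\le \ell_t,\qquad \int_0^{K+1}\ell_t\,dt\le Be^B,\qquad 1\le W_t\le \bar w:=\exp(Be^B).$$

Let $\mathcal G$ consist of the constant $1$ and the functions

$$x\mapsto e^{\theta^\top x-B}(1+ve^{\theta^\top x})^{-j},\qquad \sup_{\mathcal X}|\theta^\top x|\le B,\quad 0\le v\le B,\quad j=1,2 .$$

These take values in $[0,1]$, and $\mathcal G$ contains both $\mu_t/\ell_t$ and $\mu_t\chi_t/\ell_t$. A volume argument in the seminorm $\sup_{\mathcal X}|\theta^\top x|$ gives a $1/N$-net $\mathcal G_N\subset\mathcal G$ in supremum norm, with $1\in\mathcal G_N$ and $\log|\mathcal G_N|=O(p\log N)$.

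The tuning constants are

$$r=\lfloor \log N/\gamma\rfloor,\qquad \delta=e^{-2\gamma},\qquad S=\lceil\log N\rceil,\qquad m=\lfloor N/\log^4N\rfloor,$$

$$z=p\log^2N,\qquad \zeta=\sqrt{z/m}\,\log^2N,\qquad b=\lfloor\min\{\log N,\,1/\omega(N^{-1/5})\}\rfloor .$$

Split the sample into $b+2$ equal groups, discarding any remainder. Split each group into auxiliary folds $I',I'',I_1,\dots,I_S$ of size $m$ and a main fold $I$ of size $n$. Then $b\to\infty$ and $nb/N\to1$. The use of separate folds for separate nuisance quantities follows Newey and Robins (2018). Sections 3.2–3.4 describe the computation within one group.

### 3.2 Approximate weights

For each $k$, regress the deviation indicator on $X_k$ among the followers in $I''$. Use least squares over a fixed $1/N$-net, of log-size $O(p\log N)$, of the logistic functions allowed by Assumption 3. Call the fit $\hat\lambda_k$, and put $\hat\mu_t=\hat\lambda_k/\{1-(t-k)\hat\lambda_k\}$. This fit matters only at visits with many deviations.

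Let $\phi_t$ be the vector of history functions consisting of $\hat\mu_t$ and all monomials in $X_k^*$ of degree at most $r$. Let

$$\Sigma_t=\sum_{j\in I'}R_j(t)\phi_t(Z_j)\phi_t(Z_j)^\top ,$$

with pseudoinverse $\Sigma_t^+$. Working forward in time, define

$$\hat W_t(Z)=\prod_{j\in I':\,T_j\le t}\{1+\kappa_{T_j,j}(Z)\},\qquad 
\kappa_{t,j}(Z)=1\{Z\text{ is active at }t\}\,R_j(t)\,\phi_t(Z)^\top\Sigma_t^+\phi_t(Z_j).$$

Here $Z$ is *active* at $t$ if

1. $\phi_t(Z)$ lies in the range of $\Sigma_t$ and $\phi_t(Z)^\top\Sigma_t^+\phi_t(Z)\le\delta$; and
2. $\hat W_{t-}(Z)\le2\bar w$.

These are trimmed polynomial versions of the additive-hazard weights of Satten et al. (2001), which build on Aalen (1989). The regression residual of a history function $g$ is

$$\rho_t[g]=g-\sum_{j\in I'}\kappa_{t,j}\,g(Z_j).$$

For large $N$, the definitions give

$$\sum_j\kappa_{t,j}^2\le\delta,\qquad 0<\hat W_t\le3\bar w,\qquad \|\rho_t[g]\|_\infty\le2\sqrt{m\delta}\,\|g\|_\infty. \tag{1}$$

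Also, $\rho_t[\psi]=0$ on active paths whenever $\psi$ is a polynomial of degree at most $r$.

### 3.3 Counterfactual moments

For a bounded function $\xi$ of $Z$, let $\Theta_t(\xi)=E\{R(t)\xi(Z)\}$. The hazard formula gives

$$\Theta_t(\xi)=E(R\xi)+\int_t^{K+1}\Theta_u(\xi\mu_u)\,du. \tag{2}$$

We estimate $\Theta_t$ by iterating (2). Suppose $|\xi|\le H$, where $H$ is a given history function at $t$. Set $\hat\Theta^0=0$ and, for $s=1,\dots,S$,

$$\hat\Theta^s_t(\xi)=\frac1m\sum_{i\in I_s}\big[R_i\,\xi(Z_i)+1\{t\le T_i<\infty\}\,c_i(T_i)\big].$$

The imputed values $c(u)$ minimize

$$\max_{g\in\mathcal G_N}\Big|\frac1m\sum_{i\in I_s}R_i(u)\,c_i\,g(Z_i)-\hat\Theta_u^{s-1}(\xi g)\Big|\quad\text{subject to } |c_i|\le H(Z_i). \tag{3}$$

Here $g$ is read as a history function at $u$, and the same $H$ is used throughout the recursion. Among minimizers we take the one of least Euclidean norm. The idea of matching outcome moments in place of fitting an outcome model comes from Wang and Shah (2020).

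### 3.4 Augmentation

Fix $y$. For a history function $h$ at $t$, let $\hat\Gamma_t(h)=\hat\Theta^S_t(\hat W_{t-}\xi_yh)$, computed with $H=3\bar w|h|$. Write

$$\langle g,h\rangle_t=\frac1n\sum_{i\in I}R_i(t)g(Z_i)h(Z_i).$$

We seek a history function $\beta$ for which $\langle\beta,h\rangle_t$ is close to $\hat\Gamma_t(h)$ for two kinds of tests $h$, all bounded by $1$.

* The *fine tests* are $\rho_t[g]/(2\sqrt{m\delta})$ and $g\kappa_{t,j}/\sqrt\delta$, for $g\in\mathcal G_N$ and $j\in I'$. Their level is $\zeta_h=\zeta$. Their scale $s_h$ is the smallest of $1,\tfrac12,\tfrac14,\dots$ with $s_h^2\ge\max\{\langle h,h\rangle_t,\,z/m\}$.
* The *coarse tests* are $g\beta/(3\bar w)$, for $g\in\mathcal G_N$ and the current $\beta$. They have $\zeta_h=1/\log N$ and $s_h=1$.

Start from $\beta=0$. If some test has $|\langle\beta,h\rangle_t-\hat\Gamma_t(h)|>2\zeta_hs_h$, take the first such test in a fixed order and replace $\beta$ by

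$$\beta-\operatorname{sign}\{\langle\beta,h\rangle_t-\hat\Gamma_t(h)\}\,\zeta_h\,h/s_h,$$

clipped to $[-3\bar w,3\bar w]$. Stop when no test is violated or after $\lfloor9\bar w^2/\zeta^2\rfloor+1$ updates. Call the result $\hat\beta_t$.

This is a boosting scheme of the kind used for multicalibration (Hébert-Johnson et al., 2018). The fine tests control the bias. The coarse tests are needed for the variance comparison. The estimating function is

$$\hat\Psi(y)=\frac1n\sum_{i\in I:\,R_i=1}\hat W_{K+1}(Z_i)\xi_y(Z_i)+\frac1n\sum_{i\in I:\,R_i=0}\hat\beta_{T_i}(Z_i)-\sum_{j\in I':\,R_j=0}\langle\hat\beta_{T_j},\kappa_{T_j,j}\rangle_{T_j}. \tag{4}$$

### 3.5 The quantile estimator

Use one group to compute

$$\check q=-B+\int_{-B}^B1\{\hat\Psi(y)<0\}\,dy .$$

Use a second to compute $\hat f=N^{1/4}\{\hat\Psi(\check q+N^{-1/4})-\hat\Psi(\check q)\}$, replaced by $1$ if it is not positive. Let $\hat\Psi_1,\dots,\hat\Psi_b$ come from the remaining groups, and set

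$$\hat q_l=\check q-\hat\Psi_l(\check q)/\hat f,\qquad \hat q=\frac1b\sum_{l=1}^b\hat q_l,\qquad \hat\sigma^2=\frac n{b-1}\sum_{l=1}^b(\hat q_l-\hat q)^2 .$$

## 4 Statistical properties of the estimated survival-incorporated quantile

We first define the variances to be compared. For functions $\psi=(\psi_0,\dots,\psi_K)$ on $\mathcal X$, let

$$U_\psi=\sum_{k=0}^K1\{\text{follower at }k\}\,\big(1\{A_k\ne a_k\}-\lambda_k\big)\,\psi_k(X_k).$$

Let $V_j(y)$ be the minimum of $\operatorname{Var}(RW_{K+1}\xi_y+U_\psi)$ over polynomials $\psi_k$ of degree at most $j$. Put

$$\tilde V=\operatorname{Var}(RW_{K+1}\xi_q),\qquad V=V_1(q).$$

Affine functions $\psi_k$ give exactly the linear combinations of the logistic scores. Thus $V$ is $\tilde V$ minus the variance of the projection on those scores. For $K=0$, these are the quantities $\tilde V$ and $V$ in Theorems 3 and 4 of Xiang et al.

Next, let $Q_k=E(\xi_y\mid\bar D_k^*,\bar L_k^*)$ for $0\le k\le K$, with $Q_{-1}=\Psi(y)$ and $Q_{K+1}=\xi_y$. The efficient influence function for $F(y)$ (Bang and Robins, 2005) and its variance are

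$$\varphi=\sum_{k=0}^{K+1}R(k)W_k(Q_k-Q_{k-1}),\qquad V^*(y)=E\varphi^2 .$$

Theorem 1 describes the estimating function. Appendix A.1 contains its proof.

**Theorem 1 (Expansion of the estimating function).** *Fix $\varepsilon\in(0,1)$. Let $p\le e^{(1-\varepsilon)\gamma}$ and let $K$ be arbitrary. Under Assumptions 1–3, there are random variables $G(y)$ such that, for large $N$ and uniformly in $y$,*

$$E\big[\sqrt n\{\hat\Psi(y)-\Psi(y)\}-G(y)\big]^2\le e^{-\varepsilon\gamma/2},$$

$$EG(y)=0,\qquad EG(y)^4=O(1),\qquad V^*(y)\le EG(y)^2\le V_r(y)+o(1).$$

Theorem 2 is the main result and is proved in Appendix A.2.

**Theorem 2 (Asymptotic normality with any number of visits).** *Fix $\varepsilon\in(0,1)$. Let $p\le e^{(1-\varepsilon)\gamma}$ and let $K$ be arbitrary. Under Assumptions 1–4,*

$$\sqrt N(\hat q-q)/\hat\sigma\ \overset{\mathcal D}{\to}\ \mathcal N(0,1),$$

*and*

$$V^*(q)-o_P(1)\le f(q)^2\hat\sigma^2\le V_r(q)+o_P(1),\qquad V_r(q)\le V\le\tilde V .$$

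*If $K$ and the law are fixed and each $X_k$ determines $\bar L_k$, then*

$$\sqrt N(\hat q-q)\overset{\mathcal D}{\to}\mathcal N\big(0,\,V^*(q)/f(q)^2\big).$$

Wald intervals based on $\hat\sigma$ therefore have asymptotically correct coverage. They are asymptotically no wider than those based on IPTW with the true propensity scores. In the point treatment setting of Xiang et al., the estimator is efficient, and $V^*(q)<V$ unless $W_1Q_0$, at $y=q$, is almost surely affine in $L_0$.

Theorem 3 shows that the exponent in the range of $p$ cannot be raised. Appendix A.3 contains its proof.

**Theorem 3 (Sharpness of the number of covariates).** *Fix $\varepsilon>0$. Let $p\ge e^{(1+\varepsilon)\gamma}$ and $K/N^2\to\infty$. There are sets $\mathcal X\subset\{0,1\}^p$ such that*

$$\liminf_{N\to\infty}\ \inf_{\tilde q}\ \sup_P\ P\big(\sqrt N\,|\tilde q-q|\ge e^{\varepsilon\gamma/13}\big)\ge\tfrac12 .$$

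*The infimum is over all estimators, possibly randomized. The supremum is over laws satisfying Assumptions 1–4.*

Theorem 4 shows that Theorem 2 requires a new estimator. It is an incidental parameter effect in the sense of Neyman and Scott (1948), and is proved in Appendix A.4.

**Theorem 4 (Failure of maximum likelihood weights).** *Let $K/\sqrt N\to\infty$ and $K\le N/\log^2N$. Let $\hat q^{ML}$ be the IPTW quantile with the model of Assumption 2 fitted by maximum likelihood at each visit. There are laws satisfying Assumptions 1–4 with $p=1$ under which $\sqrt N(\hat q^{ML}-q)\to\infty$ in probability.*

## 5 Discussion

The advantage of estimated over true propensity scores does not require that any visit's propensity model be estimable. It persists for every number of visits, up to a dimension beyond which root-$N$ estimation itself becomes impossible.

The two proofs locate this dimension in the same way. Polynomials of degree $r$ have about $p^r$ coefficients and approximate an exponential to about $r^{-r}$. After augmentation, a bias of about $r^{-r}\sqrt{p/N}$ remains. The requirements $p^r\lesssim N$ and $r^{-r}\sqrt p\lesssim1$ meet at $\log p\sim\gamma$.

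The estimator searches large nets and uses tuning constants chosen for the proofs. It establishes what is attainable and is not proposed for routine computation. The window $\log p=(1+o(1))\gamma$ remains open, as does the largest attainable $p$ when $K$ grows but $K=O(N^2)$. Unbounded true weights are not covered.

## APPENDIX

## A Proofs

Throughout, $N$ is large, and the positive constants $c,C$ depend only on $B$ and $\tau$.

### A.1 Proof of Theorem 1: expansion of the estimating function

Write $E_Z$ for expectation over a fresh participant with the data held fixed, and $\|h\|^2=E_Zh(Z)^2$. The functional $\Theta_t$ is understood in the same way when its argument depends on the data. Write $\|\cdot\|_d$ for the $L^d$ norm of a random variable. Integrals without limits run over $(0,K+1)$.

The processes

$$M_i(t)=1\{T_i\le t\}-\int_0^tR_i(u)\mu_u(Z_i)\,du$$

are orthogonal martingales with predictable variations $\int_0^t R_i(u)\mu_u(Z_i)\,du$. This holds if all $Z_i$ are revealed at time $0$. Since $\mu_t$ is a history function, it also holds if the variables of visit $k$ are revealed at time $k$; we call this the gradual filtration. Independent folds may be put in the initial $\sigma$-field. All integrands below are then predictable, since their values at integer times are immaterial.

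We use Bernstein's inequality (van de Geer, 1995, Lemma 2.1). A martingale $M$ starting at zero, with jumps bounded by $a$ and predictable variation at most $v$, satisfies $P(|M|\ge x)\le2\exp[-x^2/\{2(v+ax)\}]$. Consequently,

$$\|M\|_d\le C(\sqrt{vd}+ad),\qquad d\ge1. \tag{A1}$$

The same holds for centered independent sums.

Since $r\log r=(\tfrac12+o(1))\gamma$ and $r+\log\log N=o(\gamma)$, the tuning constants satisfy

$$\dim\phi_t\le(p+1)^r+1\le N^{1-\varepsilon+o(1)},\qquad n\zeta^2\le e^{(1-\varepsilon+o(1))\gamma},\qquad \delta z\le e^{-\gamma}. \tag{A2}$$

We first prove three lemmas.

**Lemma 1.** *There is a deterministic $\eta$ with $\eta^2=e^{-(1-o(1))\gamma}$ such that, for every $t$ and a fresh path $Z$,*

$$P(Z\text{ is inactive at }t)\le\eta^2,\qquad E\|\hat W_t-W_t\|^2\le\eta^2,\qquad E\|\rho_t[\mu_t]\|^2\le\ell_t^2\eta^2 .$$

*Proof.* We first show that

$$E\min_a E_Z\{R(t)(\mu_t-a^\top\phi_t)^2\}\le \ell_t^2e^{-(1-o(1))\gamma}. \tag{A3}$$

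Suppose $e^{\alpha_k}\le e^{-r}/2$. For $0\le v\le e^{\alpha_k}$, the function $x\mapsto e^x/(1+ve^x)$ is analytic on the complex disc $|x|\le r$ and bounded there by $2e^r$. By Cauchy's estimates, its Taylor polynomial of degree $r$ has error at most $Ce^r(B/r)^r=e^{-(1/2-o(1))\gamma}$ on $[-B,B]$. Substituting $x=\theta_k^\top X_k^*$ gives (A3).

Suppose instead $e^{\alpha_k}>e^{-r}/2$. Least squares over a finite class $\mathcal L$ of $[0,1]$-valued functions, with $m$ responses in $[0,1]$, has expected squared $L^2$ error at most twice the best in the class plus $C(1+\log|\mathcal L|)/m$ (Györfi et al., 2002, Theorem 7.1). Both $\lambda_k$ and $\hat\lambda_k$ are bounded away from one, and $R(t)\le R(k)$. Hence

$$E\{R(t)(\hat\mu_t-\mu_t)^2\}\le Cz/m\le C\ell_t^2e^{2r}z/m=\ell_t^2N^{-1+o(1)},$$

which again gives (A3).

Next we use a leave-one-out argument, as in Forster and Warmuth (2002). Add the fresh participant to $I'$ and regress $R_j(t)\mu_t(Z_j)$ on $R_j(t)\phi_t(Z_j)$. Given $I''$, the $m+1$ rows are exchangeable. Let $\mathcal A$ be the event that the fresh path satisfies condition 1 of Section 3.2.

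On $\mathcal A^c\cap\{R(t)=1\}$, the fresh row has leverage at least $\delta/(1+\delta)$. Leverages sum to at most $\dim\phi_t$, and $P(R(t)=1\mid Z)\ge1/\bar w$. Therefore

$$P(\mathcal A^c)\le C\dim\phi_t/(m\delta)\le N^{-\varepsilon+o(1)}.$$

On $\mathcal A\cap\{R(t)=1\}$, the leave-one-out residual of the fresh row is its ordinary residual times $1+\phi_t^\top\Sigma_t^+\phi_t\le2$. By exchangeability, the ordinary residual has mean square at most the left side of (A3).

Let $t^\dagger$ be the first time that $\hat W_t(Z)>2\bar w$. For $t\le t^\dagger$, the value $\rho_t[\mu_t](Z)$ is the leave-one-out prediction error on $\mathcal A$ and is $\mu_t(Z)$ on $\mathcal A^c$. Thus

$$E\big(1\{t\le t^\dagger\}\rho_t[\mu_t]^2\big)\le\ell_t^2e^{-(1-o(1))\gamma}.$$

The product rule gives, for every path,

$$\frac{\hat W_t}{W_t}-1=\int_0^t\frac{\hat W_{u-}}{W_u}\Big\{\sum_{j\in I'}\kappa_{u,j}\,dM_j(u)-\rho_u[\mu_u]\,du\Big\}. \tag{A4}$$

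Stop (A4) at $t^\dagger$. By (1), its martingale part has mean square at most $C\delta$. By Minkowski's inequality, its other part has mean square at most $e^{-(1-o(1))\gamma}$. The left side exceeds $1$ at $t^\dagger$, so

$$P(t^\dagger\le K+1)\le e^{-(1-o(1))\gamma}.$$

After $t^\dagger$, the weights remain bounded and $\rho_t[\mu_t]=\mu_t$. All three claims follow. $\square$

**Lemma 2.** *Let $|\xi|\le H$, where $H$ is a bounded history function at $t$. For every $d\ge z$,*

$$\|\hat\Theta_t^S(\xi)-\Theta_t(\xi)\|_d\le C\nu,\qquad \nu=\|H\|\sqrt{d/m}+\|H\|_\infty\,d/m .$$

*Proof.* Let $\mathbb P$ denote the average over $I_s$. By (2),

$$\hat\Theta_t^s(\xi)-\Theta_t(\xi)=(\mathbb P-E)(R\xi)+\frac1m\sum_{i\in I_s}\int_t^{K+1}c_i\,dM_i+\int_t^{K+1}\big[\mathbb P\{R(u)c(u)\mu_u\}-\Theta_u(\xi\mu_u)\big]du .$$

The first term has $L^d$ norm at most $C\nu$ by (A1). For the second, condition on the paths $Z_i$ and the earlier folds. Its jumps are at most $\|H\|_\infty/m$ and its predictable variation is at most $C\,\mathbb PH^2/m$. Since (A1) gives $\|\mathbb PH^2\|_d\le C(\|H\|^2+\|H\|^2_\infty d/m)$, this term also has norm at most $C\nu$.

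For the third term, let $c^*$ be the conditional mean of $\xi$ given the potential history at $u$. Then $|c^*|\le H$, so $c^*$ is feasible in (3). Because $W_u$ is a history function, $E\{R(u)c^*g\}=\Theta_u(\xi g)$. Approximate $\mu_u/\ell_u$ in $\mathcal G_N$ and use the minimality of $c(u)$. The absolute value of the integrand is then at most $\ell_u$ times

$$\max_{g\in\mathcal G_N}|(\mathbb P-E)\{R(u)c^*g\}|+2\max_{g\in\mathcal G_N}|\hat\Theta_u^{s-1}(\xi g)-\Theta_u(\xi g)|+2\|H\|_\infty/N .$$

Taking a maximum over $\mathcal G_N$ multiplies an $L^d$ bound by at most $|\mathcal G_N|^{1/d}\le e$.

Hence, if $E_{s-1}(u)$ bounds the $L^d$ error of $\hat\Theta^{s-1}_u$ for all functions dominated by $H$, we may take

$$E_s(u)=C\nu+2e\int_u^{K+1}\ell_vE_{s-1}(v)\,dv,\qquad u\ge t,$$

starting from $E_0=\|H\|$. With $a=2e\int\ell_v\,dv\le C$, iteration gives

$$E_S(t)\le C\nu e^a+\|H\|\,a^S/S! .$$

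Finally, $a^S/S!\le1/N$. $\square$

Write $Q_t=Q_{\lfloor t\rfloor}$ and define

$$\beta_t^*=\hat W_{t-}Q_t,\qquad \Gamma_t(h)=\Theta_t(\hat W_{t-}\xi_yh)=E_Z\{R(t)\beta_t^*h\},\qquad \Delta_t(h)=\langle\hat\beta_t,h\rangle_t-\Gamma_t(h).$$

The functional $\Delta_t$ is linear, and $|\Delta_t(h)|\le C\|h\|_\infty$.

**Lemma 3.** *Fix $t$, and let $E'$ denote expectation given the folds $I'$ and $I''$. For every fine test $h$ and every $g\in\mathcal G_N$,*

$$E'\Delta_t(h)^2+E'\langle\hat\beta_t-\beta_t^*,h\rangle_t^2\le C\zeta^2(\|h\|^2+z/m),\qquad E'|\langle\hat\beta_t-\beta_t^*,g\hat\beta_t\rangle_t|\le C/\log N .$$

*Proof.* Condition on $I'$ and $I''$. Take a fixed history function $h$ with $|h|\le1$, and $d\ge z$. By Lemma 2, Markov's inequality and Bernstein's inequality, with probability at least $1-Ce^{-d}$,

$$|\hat\Gamma_t(h)-\Gamma_t(h)|+|\langle\beta^*_t,h\rangle_t-\Gamma_t(h)|\le C(\|h\|\sqrt{d/m}+d/m), \tag{A5}$$

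$$|\langle h,h\rangle_t-E_Z\{R(t)h^2\}|\le\tfrac12E_Z\{R(t)h^2\}+Cd/m .$$

There are at most $e^z$ fine tests, and they are fixed by the conditioning. Take $d=4z$ and a union bound. For all fine tests, $s_h$ is then within constant factors of $\|h\|+\sqrt{z/m}$, and the left side of (A5) is at most $\zeta s_h$.

An update is specified by a test label, a scale and a sign, which gives at most $e^{2z}$ choices. So every coarse test that can ever occur lies in a set, fixed by the conditioning, of log-size at most $Cz/\zeta^2=Cm/\log^4N$. Take $d=m/\log^3N$ and a union bound over this set. For all its members, the left side of (A5) is at most $C\log^{-3/2}N\le1/\log N$.

Thus, outside an event of probability at most $CN^{-3}$, the left side of (A5) is at most $\zeta_hs_h$ for every possible test. A violated test then satisfies

$$\operatorname{sign}\{\langle\beta,h\rangle_t-\hat\Gamma_t(h)\}\,\langle\beta-\beta_t^*,h\rangle_t>\zeta_hs_h .$$

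Since $\langle h,h\rangle_t\le s_h^2$, the update lowers $\langle\beta-\beta_t^*,\beta-\beta_t^*\rangle_t$ by at least $\zeta_h^2\ge\zeta^2$. Clipping cannot raise this quantity, because $|\beta_t^*|\le3\bar w$. It starts at no more than $9\bar w^2$, so the procedure ends with no test violated.

At that point both $|\Delta_t(h)|$ and $|\langle\hat\beta_t-\beta_t^*,h\rangle_t|$ are at most $3\zeta_hs_h$ for all current tests. On the exceptional event they are at most $C$. Taking expectations proves the lemma. $\square$

*Proof of Theorem 1.*

**Decomposition.** Multiply (A4) at $t=K+1$ by $\xi_y$ and apply $E_Z$. This gives

$$E_Z(R\hat W_{K+1}\xi_y)-\Psi(y)=\sum_{j\in I'}\int\Gamma_t(\kappa_{t,j})\,dM_j-\int\Gamma_t(\rho_t[\mu_t])\,dt .$$

Split each of the last two sums in (4) into a martingale and its compensator. The compensators combine to $\int\langle\hat\beta_t,\rho_t[\mu_t]\rangle_t\,dt$. Writing $\mathbb P_n$ for the average over $I$, we obtain the exact identity

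$$\hat\Psi(y)-\Psi(y)=\frac{G(y)}{\sqrt n}+(\mathbb P_n-E_Z)\{R(\hat W_{K+1}-W_{K+1})\xi_y\}+\int\Delta_t(\rho_t[\mu_t])\,dt-\sum_{j\in I'}\int\Delta_t(\kappa_{t,j})\,dM_j, \tag{A6}$$

where

$$G(y)=\frac1{\sqrt n}\sum_{i\in I}\Big\{R_iW_{K+1}(Z_i)\xi_y(Z_i)-\Psi(y)+\int\hat\beta_t(Z_i)\,dM_i\Big\}.$$

Since $W$ and $\hat\beta$ are bounded, $EG(y)=0$, and (A1) gives $EG(y)^4\le C$.

**Remainders.** By Lemma 1, the first remainder in (A6) has mean square at most $\eta^2/n$.

For the second, take $g\in\mathcal G_N$ within $1/N$ of $\mu_t/\ell_t$. Lemmas 1 and 3 and the bound (1) give

$$E\Delta_t(\rho_t[\mu_t])^2\le C\ell_t^2\{\zeta^2(\eta^2+\delta z)+m\delta/N^2\}.$$

By Minkowski's inequality, the integral obeys the same bound without the factor $\ell_t^2$.

For the third, Lemma 3 and (1) give, for each $g\in\mathcal G_N$,

$$\sum_{j\in I'}E\big\{\Delta_t(g\kappa_{t,j})^2+\langle\hat\beta_t-\beta^*_t,g\kappa_{t,j}\rangle_t^2\big\}\le C\zeta^2\delta z. \tag{A7}$$

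With $g=1$, the martingale isometry bounds its mean square by $C\zeta^2\delta z$. By (A2), $n$ times the sum of these three bounds is at most $e^{-(\varepsilon-o(1))\gamma}$. This proves the expansion.

**Variance.** We have $d(1\{T>t\}W_t)=-W_t\,dM$. Summation by parts therefore gives

$$RW_{K+1}\xi_y-\Psi(y)=\varphi-\int W_tQ_t\,dM .$$

Direct integration over each interval $(k,k+1)$ gives $U_\psi=\int\chi_t\psi_t\,dM$, where $\psi_t=\psi_{\lfloor t\rfloor}$.

The law of $\min(T,k)$ given $Z$ depends only on the history through visit $k-1$. Hence the terms of $\varphi$ are martingale differences in the gradual filtration. They occur at integer times, so they are orthogonal to integrals against the $M_i$. It follows that

$$EG(y)^2=V^*(y)+\int E\langle\mu_t,(\hat\beta_t-W_tQ_t)^2\rangle_t\,dt, \tag{A8}$$

$$\operatorname{Var}(RW_{K+1}\xi_y+U_\psi)=V^*(y)+\int E\{R(t)\mu_t(\chi_t\psi_t-W_tQ_t)^2\}\,dt. \tag{A9}$$

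Equation (A8) gives the lower bound.

For the upper bound, let $\psi$ attain $V_r(y)$. Then $-U_\psi$ is a projection of a bounded variable, so $EU_\psi^2\le C$. On living paths $\mu_t\chi_t^2\ge c\,\ell_t$, and therefore $\int\ell_t\|\psi_t\|^2dt\le C$. Convexity of the square gives

$$\langle\mu_t,(\hat\beta_t-\beta_t^*)^2\rangle_t\le\langle\mu_t,(\chi_t\psi_t-\beta_t^*)^2\rangle_t+2\langle\hat\beta_t-\beta_t^*,\mu_t\hat\beta_t\rangle_t-2\langle\hat\beta_t-\beta_t^*,\mu_t\chi_t\psi_t\rangle_t. \tag{A10}$$

By Lemma 3 and the net property, the second term on the right has expected absolute value at most $C\ell_t/\log N$.

In the third term, replace $\mu_t\chi_t/\ell_t$ by a nearest $g\in\mathcal G_N$, and write

$$\psi_t=\sum_{j\in I'}\kappa_{t,j}\psi_t(Z_j)+\psi_t1\{\text{inactive at }t\}.$$

By the Cauchy–Schwarz inequality, (A7) and Lemma 1, its expected absolute value is at most

$$C\ell_t\|\psi_t\|\{(m\zeta^2\delta z)^{1/2}+\eta+1/N\}=o(1)\,\ell_t\|\psi_t\| .$$

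Finally, replacing $\beta^*_t$ by $W_tQ_t$ in the two squares of (A10) changes their expectations by at most $C\ell_t\eta(1+\|\psi_t\|)$. Integrating over $t$ and comparing (A8) with (A9) yields $EG(y)^2\le V_r(y)+o(1)$. $\square$

### A.2 Proof of Theorem 2: asymptotic normality with any number of visits

Theorem 1 gives $E\{\hat\Psi(y)-\Psi(y)\}^2\le C/n$. Assumption 4 gives $|\Psi(y)|\ge c|y-q|$ on $[-B,B]$. By Chebyshev's inequality,

$$E|\check q-q|\le\int_{-B}^B\min\Big\{1,\frac C{n(y-q)^2}\Big\}dy\le Cn^{-1/2}.$$

The second group is independent of $\check q$. Hence $\hat f-f(q)=O_P(e_N)$, where $e_N=\omega(N^{-1/5})+N^{-1/5}$. The choice of $b$ gives $\sqrt b\,e_N\to0$, so

$$\check q-q-\Psi(\check q)/\hat f=O_P(e_Nn^{-1/2})=o_P(N^{-1/2}).$$

Let $G_1,\dots,G_b$ be the variables $G(\check q)$ of the remaining groups. Given $\check q$, they are independent and identically distributed, with mean zero, bounded fourth moment and some variance $v_N$. Since $be^{-\varepsilon\gamma/2}\to0$, Theorem 1 gives

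$$\sqrt N(\hat q-q)=-\frac1{f(q)\sqrt b}\sum_{l=1}^bG_l+o_P(1),\qquad f(q)^2\hat\sigma^2=v_N+o_P(1). \tag{A11}$$

The second relation uses Chebyshev's inequality for the sample variance of the $G_l$.

Orthogonality of the terms of $\varphi$ gives $V^*(y)=\sum_kE\{W_k(Q_k-Q_{k-1})^2\}$. This lies between $\operatorname{Var}\xi_y$ and $\bar w\operatorname{Var}\xi_y$. In particular, $V^*(q)\ge\tau(1-\tau)$.

Both $V^*(y)^{1/2}$ and $V_r(y)^{1/2}$ are seminorms of $\xi_y$, bounded by $C\|\xi_y\|$. Each therefore changes by at most $C|F(y)-F(q)|^{1/2}$ between $q$ and $y$. Theorem 1 now gives

$$V^*(q)-o_P(1)\le v_N\le V_r(q)+o_P(1).$$

Lyapunov's theorem, applied to (A11) conditionally on $\check q$, proves the normal limit. The inequalities $V_r(q)\le V\le\tilde V$ hold by definition.

For the last claim, note that $W_t/\chi_t=W_{k+1}$ on $(k,k+1)$. The integral in (A9) thus vanishes for $\psi_k=W_{k+1}Q_k$. If $X_k$ determines $\bar L_k$, this is a bounded function of $X_k^*$ on living paths. Polynomials are dense in $L^2$ of a compactly supported finite measure, and $r\to\infty$. For a fixed law and fixed $K$, it follows that $V_r(q)\to V^*(q)$. $\square$

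### A.3 Proof of Theorem 3: sharpness of the number of covariates

The notation of Section 3 is not needed here, and its letters are reused. We show that logistic models which change from visit to visit can imitate an arbitrary small perturbation of the hazard. We then apply a mixture argument of the type used by Robins et al. (2009). The first step rests on the multilinear form of Littlewood's (1930) mixed-norm inequality.

**Lemma 4.** *Let $d\ge2$, let $\sigma:\{1,\dots,h\}^d\to[-1,1]$, and let $0\le\eta\le(2d)^{-d}(3h)^{-(d-1)/2}$. There are random maps $s_1,\dots,s_d:\{1,\dots,h\}\to\{-1,1\}$ such that, for every $x$,*

$$E\prod_{l=1}^d\Big\{1+\frac{s_l(x_l)}{2d}\Big\}=1+\eta\,\sigma(x).$$

*Proof.* Let $J$ be a multilinear form in $d-1$ independent vectors of uniform signs, with coefficient array $a$. Then $EJ^2=\|a\|_2^2$ and $EJ^4\le3^{d-1}\|a\|_2^4$. The latter follows by induction from the case of one vector and Minkowski's inequality. Hölder's inequality then gives $E|J|\ge3^{-(d-1)/2}\|a\|_2$.

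For an array $a$ on $\{1,\dots,h\}^d$, choose $s_2,\dots,s_d$ uniformly and $s_1$ optimally. Then

$$\max_s\sum_xa(x)\prod_ls_l(x_l)\ge3^{-(d-1)/2}\sum_{x_1}\|a(x_1,\cdot)\|_2\ge(3h)^{-(d-1)/2}\|a\|_1 .$$

By the separating hyperplane theorem, the convex hull of the arrays $\prod_ls_l(x_l)$ contains every array bounded by $(3h)^{-(d-1)/2}$. So there are random maps with $E\prod_ls_l(x_l)=(2d)^d\eta\,\sigma(x)$.

Now multiply $s_1,\dots,s_d$ by $d$ further signs, drawn independently of the maps and uniformly subject to having product one. In the expansion of the product in the lemma, this removes the means of all terms of orders $1,\dots,d-1$. It leaves the term of order $d$ unchanged. $\square$

*Proof of Theorem 3.*

**Parameters.** Put

$$\Lambda=e^{\varepsilon\gamma/12},\qquad \eta=\Lambda/\sqrt N,\qquad d=\Big\lceil\frac{\log N}{(1+\varepsilon/2)\gamma}\Big\rceil .$$

Let $h$ be the smallest positive even integer with $M:=h^d\ge N\Lambda^3$. Then $\log h=(1+\varepsilon/2+o(1))\gamma$. For large $N$, we have $dh\le p$, $M\le2N\Lambda^3$ and $d\log(4d)\le\gamma/2$. Hence

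$$\sqrt N(2d)^{-d}(3h)^{-(d-1)/2}\ge(4d)^{-d}\sqrt{hN/M}\ge e^{(\varepsilon/8+o(1))\gamma}\ge\Lambda ,$$

and Lemma 4 applies with this $\eta$.

**Two priors.** Each participant has $d$ categorical covariates with $h$ levels, constant over time. Code them by $dh$ indicators and pad with zeros to dimension $p$.

Group the $M$ covariate cells into pairs. Let $\sigma$ take the values $(1,-1)$ or $(-1,1)$ on each pair, independently and with equal probability. Put

$$\lambda(x)=\frac{1+\eta\sigma(x)}{K+1},\qquad P(X=x)\propto\{1-\lambda(x)\}^{-(K+1)} .$$

The normalizing constant does not depend on $\sigma$. Given $\sigma$, draw the maps of Lemma 4 independently at each visit. Let the odds of deviation at that visit be

$$\frac1{K+1}\prod_l\Big\{1+\frac{s_l(x_l)}{2d}\Big\}.$$

This is a logistic model with $|\theta_k^\top x|\le1$ and $\sum_ke^{\alpha_k}=1$.

Fix $\vartheta\in\{-1,1\}$. Under the regimen, death occurs only after visit $K$, with probability $(\tau/2)\{1+\vartheta\sigma(x)/2\}$. Survivors have an independent uniform outcome on $(0,1)$. All observed data after a deviation are set to fixed values.

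The marginal probability of death under the regimen is

$$\pi_\vartheta=(\tau/2)\{1+\vartheta E\sigma(X)/2\}.$$

Here $E\sigma(X)\ge\tanh\eta$ has the same value for all $\sigma$. Thus $F(y)=\pi_\vartheta+(1-\pi_\vartheta)y$ on $[0,1]$. Every law in the construction satisfies Assumptions 1–4. Its quantile is $q_\vartheta=(\tau-\pi_\vartheta)/(1-\pi_\vartheta)$, and

$$|q_1-q_{-1}|\ge c\eta .$$

It remains to show that the two mixture laws of the sample have total variation distance tending to zero.

**Averaging over the coefficients.** Fix $\sigma$ and $\vartheta$. Consider an auxiliary model in which followers deviate independently, with probability $\lambda(x)$ at every visit.

Condition on the past at a given visit. In both models, the probability that follower $i$ alone deviates is $\lambda(X_i)+O(N/K^2)$; for the original model this follows from Lemma 4. In both, two or more followers deviate with probability $O(N^2/K^2)$. Coupling visit by visit bounds the total variation distance by $O(N^2/K)=o(1)$. We may therefore work in the auxiliary model.

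**Averaging over $\sigma$.** Each pair of cells has probability $2/M$. Condition on the pair labels of all participants. Different pairs are then independent under either mixture.

In the auxiliary model, the probability of lying in cell $x$ and never deviating does not depend on $\sigma(x)$. The probability of lying in $x$ and deviating at visit $k$ changes by a factor $1+O(\eta)$ with the sign of $\sigma(x)$, uniformly in $k$.

Within a pair, let $P_0$ be the law of one observation averaged over the pair's sign $s=\pm1$. It does not depend on $\vartheta$. The density of one observation with respect to $P_0$ has the form

$$1+s(u+\vartheta v).$$

Here $u$ is supported on deviators and $|u|\le C\eta$, while $v$ is supported on the other participants and $|v|\le1/2$. The functions $1,u,v$ are orthogonal in $L^2(P_0)$.

For a pair containing $j$ participants, the mixture density is

$$p_\vartheta=\sum_{A\subset\{1,\dots,j\},\ |A|\text{ even}}\ \prod_{i\in A}(u_i+\vartheta v_i),$$

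and $p_\vartheta\ge2^{-j}$. The monomials in its expansion are orthogonal. Each monomial that survives in $p_1-p_{-1}$ has at least one factor $u$ and one factor $v$. Hence, with norms in $L^2(P_0)$,

$$\mathrm{KL}(p_1,p_{-1})\le2^j\int(p_1-p_{-1})^2dP_0^j\le2^j\cdot4j(j-1)\|u\|^2\|v\|^2(1+\|u\|^2+\|v\|^2)^{j-2}\le C\eta^2j(j-1)4^j .$$

The count $j$ is binomial with parameters $N$ and $2/M$, and $M\ge N$. So $E\{j(j-1)4^j\}\le CN^2/M^2$. Summing over the pairs bounds the total divergence by

$$C\eta^2N^2/M\le C/\Lambda\to0 .$$

By Pinsker's inequality, the total variation distance tends to zero. Every estimator therefore misses $q_\vartheta$ by at least $|q_1-q_{-1}|/2$ with probability at least $\tfrac12-o(1)$ under one of the mixtures, and hence under some law in it. Finally, $c\Lambda/2\ge e^{\varepsilon\gamma/13}$ for large $N$. $\square$

### A.4 Proof of Theorem 4: failure of maximum likelihood weights

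Let $X$ be constant over time and uniform on $\{-1,0,1\}$. Let the odds of deviation be $1/(K+1)$ at every visit. Death occurs only after visit $K$, with probability $(\tau/2)1\{X=0\}$. Survivors have an independent uniform outcome on $(0,1)$. Assumptions 1–4 hold, and $F(y)=y+(\tau/6)(1-y)$ on $[0,1]$.

At a given visit, let $n_x$ and $d_x$ count the followers and the deviations with $X=x$. By Bernstein's inequality, with probability tending to one, all visits satisfy

$$n_x\asymp N,\qquad d_x\asymp N/K,\qquad |n_1-n_{-1}|\le C\sqrt{N\log N}.$$

On this event the maximum likelihood fits exist. Their fitted probabilities $\hat\lambda_x$ solve

$$\sum_xn_x\hat\lambda_x=\sum_xd_x,\qquad n_1\hat\lambda_1-n_{-1}\hat\lambda_{-1}=d_1-d_{-1}.$$

Hence $\hat\lambda_x\le C/K$ and

$$n_1|\hat\lambda_1-\hat\lambda_{-1}|\ge|d_1-d_{-1}|-C\sqrt{N\log N}/K .$$

The fitted odds satisfy $\hat o_1\hat o_{-1}=\hat o_0^2$. Therefore

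$$\frac{(1+\hat o_1)(1+\hat o_{-1})}{(1+\hat o_0)^2}=1+\frac{(\sqrt{\hat o_1}-\sqrt{\hat o_{-1}})^2}{(1+\hat o_0)^2}\ge1+cK(\hat\lambda_1-\hat\lambda_{-1})^2 .$$

Fix $\epsilon>0$. The right side is at least $1+c\epsilon^2/N$ whenever $|d_1-d_{-1}|\ge\epsilon\sqrt{N/K}$.

The difference $d_1-d_{-1}$ is a sum of $N$ independent symmetric variables in $\{-1,0,1\}$, with total variance of order $N/K$. By the Berry–Esseen theorem, the last condition fails with probability at most $C\epsilon+o(1)$, uniformly over visits. By Markov's inequality, it holds at half of the visits or more with probability at least $1-C\epsilon-o(1)$. In that case the final weights $w_x$ satisfy

$$w_1w_{-1}/w_0^2\ge1+c\epsilon^2K/N .$$

Let $\hat s$ be the share of the total weight carried by participants with $X=0$. The numbers of non-deviators in the three strata agree up to factors $1+O_P(N^{-1/2})$. The arithmetic–geometric mean inequality gives

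$$\frac{1-\hat s}{\hat s}\ge2\{1+O_P(N^{-1/2})\}\frac{\sqrt{w_1w_{-1}}}{w_0}.$$

Since $K/\sqrt N\to\infty$ and $\epsilon$ is arbitrary, $\sqrt N(1/3-\hat s)\to\infty$ in probability.

Within each stratum, the empirical distribution function of the non-deviators has uniform error $O_P(N^{-1/2})$. The normalized weighted distribution function therefore equals

$$F(y)-(1/3-\hat s)(\tau/2)(1-y)+O_P(N^{-1/2}),$$

uniformly on $[0,1]$. For each fixed $x$, its value at $q+x/\sqrt N$ is below $\tau$ with probability tending to one. Thus $P\{\sqrt N(\hat q^{ML}-q)>x\}\to1$. $\square$
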